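\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mK}{\bm{K}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Representation Jensen-Shannon Test\\ Is Nearly Minimax Optimal Without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
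Deciding whether two samples share a distribution is a basic use of statistical divergences. The representation Jensen-Shannon divergence (RJSD) compares von Neumann entropies of kernel matrices. Tests based on it have outperformed the maximum mean discrepancy (MMD) in experiments, but their power has not been explained. We prove that the permutation test based on the plain kernel estimator of RJSD is minimax optimal in total variation up to a factor $\log n$, simultaneously for every smoothness $s>0$ of the difference $P-Q$ on $[0,1]^d$. It uses one explicit kernel, with no bandwidth selection, sample splitting or multiple testing. The distributions may have unbounded densities or none. For $s\ge d/4$, a fixed Mat\'ern kernel suffices. In contrast, the MMD test is polynomially suboptimal on these classes for every continuous kernel, even one chosen with knowledge of $n$ and $s$. The proofs rest on the fact that the second difference of the entropy in two sample points is a positive definite kernel. This also yields a finite-sample power theorem for any normalized kernel, and shows that RJSD centered by permutations is a proper divergence in expectation at every sample size $n\geq2$.
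\end{abstract}

\section{Introduction}

A divergence is useful in machine learning to the extent that it separates distributions from finite samples. Two-sample testing makes this precise: given $n$ points from each of $P$ and $Q$, how small a difference can be detected? The standard kernel statistic for this task is the maximum mean discrepancy (MMD) \citep{gretton}. With a fixed kernel, MMD gives too little weight to fine scales and misses the optimal detection rate \citep{bly,hagrass}. Known remedies shrink a bandwidth or a regularization parameter at a rate that depends on the unknown smoothness, and then combine tests over a grid of values.

\citet{hoyos} proposed a different statistic, the representation Jensen-Shannon divergence (RJSD). It is the quantum Jensen-Shannon divergence between covariance operators in a reproducing kernel Hilbert space (RKHS). They showed that it dominates a multiple of a squared MMD, and they reported higher test power in experiments. They also observed that its estimator is biased upward, and left its bias and variance for future work.

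A larger divergence need not give a better test, because its fluctuations may also be larger. Nor do convergence rates of the estimator settle the matter, because near the detection boundary the bias can far exceed the divergence being detected. It has therefore remained open whether RJSD has a statistical advantage over MMD.

We show that it has, and that the advantage is polynomial in the sample size. Our contributions are the following:
\begin{itemize}
\item We prove that the RJSD test with one explicit kernel attains the minimax separation rate, up to a factor $\log n$, for all smoothness levels at once. Only $P-Q$ is assumed smooth. For $s\ge d/4$, the kernel can be taken independent of $n$ (Theorem~\ref{th:main}).
\item We prove that, on the same classes, no continuous kernel lets the MMD test beat the slower rate $n^{-s/(2s+d)}$ (Theorem~\ref{th:mmd}).
\item We give a finite-sample power bound for every normalized kernel and every pair of distributions (Theorem~\ref{th:power}). For an $N$-dimensional representation, $O(N^{2/3})$ samples detect a constant nuclear distance between covariance operators (Corollary~\ref{co:rank}).
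\item We show that the expected entropy of a kernel matrix is concave in the sampling distribution. As a result, subtracting the permutation mean removes the null bias of RJSD and leaves a proper divergence (Theorem~\ref{th:mean}).
\end{itemize}

\subsection{Related Work}

Entropies of kernel matrices were introduced by \citet{giraldo} and developed by \citet{bach}, who bounded their estimation error. \citet{farnia} study their finite-sample bias and concentration, and \citet{chazal} give estimation bounds for a regularized kernel Kullback-Leibler divergence. Among tests, the closest to ours is that of \citet{santoro}, which uses a regularized log-determinant divergence between Gaussian embeddings. \citet{ribero} analyze tests based on regularized $f$-divergences. Both works prove power guarantees for suitable regularization parameters. To our knowledge, no minimax result is available for a test based on kernel von Neumann entropy.

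The rate $n^{-2s/(4s+d)}$ for smooth bounded densities goes back to \citet{ingster}; see \citet{arias} for the multivariate two-sample problem. MMD attains it with a tuned bandwidth, and aggregation over bandwidths adapts to $s$ at the cost of an iterated logarithm \citep{liyuan,schrab}. These results require an $L^2$ or $L^\infty$ bound on the densities. \citet{hagrass} obtain optimal and adaptive rates for smooth likelihood ratios by spectral regularization and aggregation, and \citet{hagrass26} compare the two approaches. The failure of MMD with a \emph{fixed} kernel is due to \citet{bly} and \citet{hagrass}. Our lower bound also covers kernels that change with $n$.

For distributions on $N$ letters, \citet{chan} showed that detecting an $\ell_1$ distance $\varepsilon$ takes $\Theta(N^{2/3}\varepsilon^{-4/3}+N^{1/2}\varepsilon^{-2})$ samples. Our two minimax exponents are those that this formula predicts after binning, and our lower bound adapts the construction with heavy and light cells of \citet{dk}. The main new point is that the unmodified entropy statistic attains these exponents at all resolutions together. Minimax analyses of permutation tests have mostly treated U-statistics \citep{kim,berrett}. From \citet{berrett} we borrow the device of comparing the statistic with a single permuted copy.

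\section{Preliminaries and Background}

This section fixes notation and defines the test.

\subsection{Notation}

Let $P,Q$ be probability measures on a measurable space $\cX$. We write $\nu=P-Q$ and $\|\nu\|_1=|\nu|(\cX)$. We observe independent i.i.d.\ samples $\mX\sim P^n$ and $\mY\sim Q^n$, with $n\ge2$, and $\mZ$ is the pooled sample. For a bounded kernel $\Gamma$ and signed measures $\mu,\mu'$, put $\Gamma(\mu,\mu')=\iint\Gamma\dd\mu\dd\mu'$. The operator, Hilbert-Schmidt and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$. Positive constants $c,C$ may change from line to line, and never depend on $n$, $P$ or $Q$.

\subsection{Covariance Operators and RJSD}

We make the following assumption on the kernel used in RJSD.

\medskip
\noindent\textbf{(A1)} $\kappa$ is a measurable positive definite kernel with separable real RKHS $\cH$ and feature map $\phi$, and $\kappa(x,x)=1$ for all $x$.
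\medskip

Let $\Phi_x=\phi(x)\otimes\phi(x)$. The uncentered covariance operator $C_P=\int\Phi_x\dd P(x)$ has unit trace and entropy $S(C_P)=-\Tr(C_P\log C_P)$. RJSD is $S(\frac{C_P+C_Q}2)-\frac12S(C_P)-\frac12S(C_Q)$. Its kernel estimator \citep{hoyos} is
\[
\Dh=S\big(\tfrac1{2n}\mK_{\mZ}\big)-\tfrac12S\big(\tfrac1n\mK_{\mX}\big)-\tfrac12S\big(\tfrac1n\mK_{\mY}\big),
\]
where $\mK_{\mX},\mK_{\mY},\mK_{\mZ}$ are the Gram matrices. Define
\[
F(A)=\Tr(A\log A),\qquad G(z_1,\dots,z_n)=F(\Phi_{z_1}+\dots+\Phi_{z_n}).
\]
The sum $\sum_i\Phi_{z_i}$ has the same nonzero eigenvalues as the Gram matrix, so
\begin{equation}\label{eq:G}
\Dh=S\big(\tfrac1{2n}\mK_{\mZ}\big)-\log n+\tfrac1{2n}\big(G(\mX)+G(\mY)\big).
\end{equation}

\subsection{Permutation Tests}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Dh^\sigma$ be the statistic after a uniformly random permutation $\sigma$ of $\mZ$. The \emph{RJSD test} rejects when
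\[
\hat p=\Prob\big(\Dh^\sigma\ge\Dh\mid\mX,\mY\big)\le\alpha .
\]
By exchangeability it has level $\alpha$ whenever $P=Q$. We say that a test \emph{detects} $(P,Q)$ if it rejects with probability at least $1-\beta$. By Markov's inequality, $\E\hat p\le\alpha\beta$ is sufficient.

\section{Second Differences of Representation Entropy}

Our analysis is based on how two points interact in the entropy when the other points are held fixed.

\begin{definition}
Let $A$ be a finite sum of operators $\Phi_z$. The \textbf{interaction kernel} at $A$ is
\[
\Gamma_A(x,y)=F(A+\Phi_x+\Phi_y)-F(A+\Phi_x)-F(A+\Phi_y)+F(A).
\]
\end{definition}

For $t>0$, let $R_t=(A+tI)^{-1}$ and
\[
a_t(x)=\langle\phi(x),R_t\phi(x)\rangle,\quad w_t(x)=\frac1{1+a_t(x)},\quad
\rho_t(x,y)=\sqrt{w_t(x)w_t(y)}\,\langle\phi(x),R_t\phi(y)\rangle .
\]

\begin{lemma}\label{le:pd}
The kernel $\Gamma_A$ is nonnegative and positive definite, and
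\begin{equation}\label{eq:rep}
\Gamma_A(x,y)=-\int_0^\infty\log\big(1-\rho_t(x,y)^2\big)\dd t .
\end{equation}
Moreover,
\begin{equation}\label{eq:signal}
\Gamma_A(\nu,\nu)\ge\int_0^\infty\|T_t\|_\HS^2\dd t,\qquad T_t=\int w_t(x)\,R_t^{1/2}\Phi_xR_t^{1/2}\dd\nu(x).
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\ge0$ we have $\lambda\log\lambda=\int_0^\infty[\lambda\log(1+1/t)-\log(1+\lambda/t)]\dd t$. Hence
\[
F(A)=\int_0^\infty\big[\log(1+1/t)\Tr A-\log\det(I+A/t)\big]\dd t.
\]
The trace term cancels in the second difference. Adding $\Phi_x$ to $A$ multiplies the determinant by $1+a_t(x)$. Adding $\Phi_x+\Phi_y$ multiplies it by $(1+a_t(x))(1+a_t(y))(1-\rho_t(x,y)^2)$. This gives Eqn.~\ref{eq:rep}.

Now expand $-\log(1-\rho_t^2)=\sum_{l\ge1}\rho_t^{2l}/l$. Each term is nonnegative, and is positive definite by Schur's product theorem. Since $\Gamma_A$ is bounded, we may integrate term by term against $\nu\otimes\nu$. The term $l=1$ gives $\|T_t\|_\HS^2$.
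\end{proof}

The next lemma controls all interactions within a sample. Given $z_1,\dots,z_n$ with Gram matrix $\mK$, let $\bm\Gamma$ be the matrix with zero diagonal and entries $\bm\Gamma_{ij}=\Gamma_{A_{ij}}(z_i,z_j)$, where $A_{ij}=\sum_{l\ne i,j}\Phi_{z_l}$. In terms of the ridge leverage scores $\ell_i(t)=[\mK(\mK+tI)^{-1}]_{ii}$, define
\[
\Lambda=\sum_{i=1}^n\int_0^\infty t\,\ell_i(t)^3\dd t .
\]

\begin{lemma}\label{le:matrix}
For all $z_1,\dots,z_n$, we have $\|\bm\Gamma\|_\op\le4$ and $\|\bm\Gamma\|_\HS^2\le C\Lambda$, where $C$ is universal.

Proof: \emph{See Appendix~\ref{ap:matrix}.}
\end{lemma}

\section{The Representation Jensen-Shannon Test}

The test compares $\Dh$ with its permuted values, so the relevant measure of signal is the following.

\begin{definition}
The \textbf{permutation-centered RJSD} at sample size $n$ is $D_n(P,Q)=\E[\Dh-\Dh^\sigma]$.
\end{definition}

\subsection{Properties}

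For $1\le r\le n-1$, let $\Gamma_r=\E\,\Gamma_A$, where $A$ is the sum of $\Phi_z$ over $r-1$ points drawn from $P$ and $n-1-r$ points drawn from $Q$, all independent. Put $\gamma_r=\Gamma_r(\nu,\nu)\ge0$.

\begin{theorem}\label{th:mean}
For every $n\ge2$, the map $P\mapsto\E\,S(\frac1n\mK_{\mX})$ is concave, and
\begin{equation}\label{eq:mean}
nD_n(P,Q)\ge\frac{n^2}{12}\min_r\gamma_r\ge0 .
\end{equation}
If $\kappa^2$ is characteristic, then $D_n(P,Q)=0$ if and only if $P=Q$.
\end{theorem}

\begin{proof}
Since $\nu(\cX)=0$, we have $\iint F(A+\Phi_x+\Phi_y)\dd\nu(x)\dd\nu(y)=\Gamma_A(\nu,\nu)$. The mean of $G$ under $(Q+u\nu)^n$ therefore has second derivative $n(n-1)\E\,\Gamma_A(\nu,\nu)\ge0$ in $u$, where $A$ is built from $n-2$ points drawn from $Q+u\nu$. Concavity follows from $S(\frac1n\mK_{\mX})=\log n-G(\mX)/n$.

Suppose that $\sigma$ exchanges subsamples $\mX''$ and $\mY''$ of size $j$, and leaves the remaining points $\mX'$ and $\mY'$ in their groups. By Eqn.~\ref{eq:G}, $2n(\Dh-\Dh^\sigma)$ equals
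\begin{equation}\label{eq:delta}
\Delta_j=G(\mX',\mX'')+G(\mY',\mY'')-G(\mX',\mY'')-G(\mY',\mX'').
\end{equation}
Let $g_r$ be the mean of $G$ at $r$ points from $P$ and $n-r$ points from $Q$. Then $g_{r+1}-2g_r+g_{r-1}=\gamma_r$, and summing twice gives
\begin{equation}\label{eq:EDelta}
\E\Delta_j=g_n+g_0-g_{n-j}-g_j=\sum_{r=1}^{n-1}c_{rj}\gamma_r,\qquad c_{rj}=\min\{r,n-r,j,n-j\}.
\end{equation}
The weights sum to $j(n-j)$. The variable $j$ is hypergeometric, with mean $n/2$ and variance $n^2/(8n-4)$. Thus $\E\,j(n-j)\ge n^2/6$, which proves Eqn.~\ref{eq:mean}.

If $P=Q$, then $D_n=0$. If $P\ne Q$ and $\kappa^2$ is characteristic, then $\|C_P-C_Q\|_\HS^2=\kappa^2(\nu,\nu)>0$. For every $A$, we have $tT_t\to C_P-C_Q$ as $t\to\infty$. Eqn.~\ref{eq:signal} then gives $\gamma_r>0$ for all $r$.
\end{proof}

Thus $\Dh-\Dh^\sigma$ is an unbiased estimator of a proper divergence, whatever the batch size. To bound its fluctuations, let $V_n^2$ be the largest value of $\E\Lambda$ over independent samples of $r$ points from $P$ and $n-r$ points from $Q$, for $0\le r\le n$.

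\begin{theorem}\label{th:power}
For all $P,Q$ and $1\le j\le n-1$, with a universal constant $C$,
\begin{equation}\label{eq:var}
\Var\Delta_j\le32\log(en)\,\E\Delta_j+CV_n^2 .
\end{equation}
Consequently, there are $C_0,n_0$ depending only on $\alpha,\beta$ such that, for $n\ge n_0$, the RJSD test detects every pair with
\[
nD_n(P,Q)\ge C_0\,(V_n+\log n).
\]

Proof: \emph{See Appendix~\ref{ap:power}.}
\end{theorem}

The bias of $\Dh$ does not appear in this condition.

\subsection{Power for an Arbitrary Representation}

MMD with kernel $\kappa^2$ is the Hilbert-Schmidt distance between $C_P$ and $C_Q$. The RJSD test responds to their nuclear distance. Let $\lambda_i$ be the eigenvalues of $C_P+C_Q$, and let $\mathcal N_n=\sum_in\lambda_i/(1+n\lambda_i)$ be the effective dimension.

\begin{theorem}\label{th:any}
Let $N\geq1$, and suppose that the $N$ largest singular values of $C_P-C_Q$ have sum $\varepsilon>0$. For $n\ge n_0$, the RJSD test detects $(P,Q)$ if
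\[
\frac{n^2\varepsilon^2}{n+N\|\nu\|_1/\varepsilon}\ge C\big(\sqrt{\mathcal N_n}+\log n\big),
\]
where $C,n_0$ depend only on $\alpha,\beta$.

Proof: \emph{See Appendix~\ref{ap:any}.}
\end{theorem}

Since $\mathcal N_n\le\min\{2n,\dim\cH\}$, we obtain the following.

\begin{corollary}\label{co:rank}
Let $\dim\cH=N$ and $\varepsilon=\|C_P-C_Q\|_*\ge c_0\|\nu\|_1>0$. With $C$ depending only on $\alpha,\beta,c_0$, the RJSD test detects $(P,Q)$ once
\[
n\ge C\Big(\frac{N^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt N+\log(4/\varepsilon)}{\varepsilon^2}\Big).
\]
\end{corollary}

For $\kappa(x,y)=\bm 1\{x=y\}$ on $N$ letters, we have $\varepsilon=\|\nu\|_1$, and $4n\Dh$ is the classical $G$ statistic. The corollary then matches the lower bound of \citet{chan} whenever $N\ge\log^2(4/\varepsilon)$. In particular, the exponent $2/3$ cannot be improved.

\section{Minimax Two-sample Testing}

\subsection{Setup}

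Let $\cX=[0,1]^d$. For an integer $m\ge1$, let $\mathcal B_m$ be its partition into $k=m^d$ equal cubes. We identify an integrable function with the measure that has it as a density.

\begin{definition}
For $s,L>0$, the class $\cP_s(L)$ consists of all pairs $(P,Q)$ with the following property. For every $m\geq1$ there is a function $\pi_m$, polynomial of degree at most $\lfloor s\rfloor$ on each cube of $\mathcal B_m$, such that $\|\nu-\pi_m\|_1\le Lm^{-s}$.
\end{definition}

By standard polynomial approximation, this class contains all pairs whose difference has a density in a suitable H\"older or Sobolev ball of order $s$. The part common to $P$ and $Q$ is arbitrary. It may contain tight clusters, atoms, or mass on lower-dimensional sets.

The Mat\'ern kernel of smoothness $\tau>0$ and unit bandwidth is
\[
M_\tau(x,y)=c_\tau\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}(1+|\omega|^2)^{-\tau-d/2}\dd\omega ,
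\]
with $c_\tau$ chosen so that $M_\tau(x,x)=1$. We use the two kernels
\[
\kappa_\star=M_{d/4},\qquad
\kappa_n=\Big(1-\frac{\log n}{\sqrt n}\Big)M_{d/4}+\frac{\log n}{\sqrt n}\,M_{1/\log n}.
\]
Neither depends on $s$, $L$ or the data. For $d=2$, $\kappa_\star$ is the Laplace kernel $e^{-|x-y|}$.

The following heuristic motivates the smoothness $d/4$; the proofs do not use it. MMD weights the $k$th frequency by the $k$th eigenvalue of its kernel, and these weights must be summable. The interaction kernel weights it by the sum of all eigenvalues beyond the $k$th. For $\kappa_\star$ this turns $k^{-3/2}$ into $k^{-1/2}$, and then every dyadic scale contributes the same amount of noise.

\subsection{Results}

We begin with a guarantee for individual pairs. Fix a degree $q\ge0$, and let $\delta=\delta(d,q)>0$ be the constant defined in Appendix~\ref{ap:kernel}. Call a cube $B$ \emph{regular} if $|\nu-\pi|(B)\le\delta\,|\nu|(B)$ for some polynomial $\pi$ of degree at most $q$. Define
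\[
\chi^2_m(P,Q)=\sum_{B\in\mathcal B_m\text{ regular}}\frac{n^2\,|\nu|(B)^2}{1+n(P+Q)(B)} .
\]

\begin{theorem}\label{th:oracle}
There are $C,n_0$ depending only on $d,q,\alpha,\beta$ such that the following holds for all $n\ge n_0$, all $P,Q$ on $[0,1]^d$, and all $m$ with $k=m^d\le n^2$.
\begin{itemize}
\item If $\chi_m^2(P,Q)\ge C\sqrt k\,\log n$, the RJSD test with $\kappa_\star$ detects $(P,Q)$.
\item If $\chi_m^2(P,Q)\ge C\sqrt{\min\{k,n\}}\,\log^2n$, the RJSD test with $\kappa_n$ detects $(P,Q)$.
\end{itemize}

Proof: \emph{See Appendix~\ref{ap:oracle}.}
\end{theorem}

The test does not know $m$, so it suffices that the condition hold at one resolution. This leads to our main result. Define
\[
\varepsilon_n=\begin{cases}n^{-2s/(4s+d)},&s\ge d/4,\\[2pt] n^{-3s/(4s+2d)},&s<d/4.\end{cases}
\]

\begin{theorem}\label{th:main}
For all $s,L>0$ there are $c,C,n_0$, depending only on $d,s,L,\alpha,\beta$, such that for $n\ge n_0$:
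\begin{enumerate}
\item[(a)] The RJSD test with $\kappa_n$ detects every pair in $\cP_s(L)$ with $\|P-Q\|_1\ge C\varepsilon_n\log n$.
\item[(b)] If $s\ge d/4$, the RJSD test with the fixed kernel $\kappa_\star$ detects every pair in $\cP_s(L)$ with $\|P-Q\|_1\ge C\,(n^{-1}\log n)^{2s/(4s+d)}$.
\item[(c)] The minimax rate is $\varepsilon_n$. No level-$\alpha$ test detects all pairs in $\cP_s(L)$ with $\|P-Q\|_1\ge c\,\varepsilon_n$. The RJSD test with a histogram kernel that depends on $s$ and $n$ detects all those with $\|P-Q\|_1\ge C\varepsilon_n$.
\end{enumerate}

Proof: \emph{See Appendix~\ref{ap:main}.}
\end{theorem}

We now compare with MMD. With equal sample sizes, its biased and unbiased estimators define the same permutation test. Indeed, given the pooled sample, both are decreasing affine functions of the sum of kernel values across the two groups.

\begin{theorem}\label{th:mmd}
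Fix $s,L>0$. Let $J=J_n=n^{o(1)}$ be positive integers, and let $\eta_n>0$ satisfy $J^8\eta_n\to0$. For each $n$, choose any $J$ continuous positive definite kernels on $[0,1]^d$, and levels $\alpha_1,\dots,\alpha_J$ with sum $\alpha$. For large $n$ there are pairs in $\cP_s(L)$ with
\[
\|P-Q\|_1\ge c\,\eta_n\,n^{-s/(2s+d)}
\]
for which the probability that any of the $J$ MMD permutation tests rejects is at most $\alpha+o(1)$. For a single kernel that does not depend on $n$, one can take $P$ uniform and $Q$ with a smooth density between $1/2$ and $3/2$.

Proof: \emph{See Appendix~\ref{ap:mmd}.}
\end{theorem}

Taking $J=1$, MMD has no worst-case power beyond its level at any separation $o(n^{-s/(2s+d)})$, however its kernel is chosen in advance. This rate is polynomially slower than $\varepsilon_n$ for every $s$ and $d$. For example, when $d=4$ and $s=1$, RJSD with $\kappa_\star$ detects a distance $\varepsilon$ from $O(\varepsilon^{-4}\log(1/\varepsilon))$ samples. MMD with its best kernel needs at least order $\varepsilon^{-6}$.

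\section{Conclusions and Future Work}

We have shown that the RJSD test adapts to unknown smoothness through the entropy itself. With one kernel, it comes within a logarithm of the best possible test, on classes where every MMD kernel loses a power of $n$. The positive definiteness of the interaction kernel also gives mean and variance bounds for arbitrary representations.

These results have limits. We assume equal sample sizes and analyze the exact kernel estimator. The truncated power series used in many experiments of \citet{hoyos} is not covered. We do not know whether our logarithmic factors are necessary for RJSD. If the densities are known to be bounded, aggregated MMD tests have better guarantees than those proved here: by a logarithmic factor for $s\ge d/4$, and by a power of $n$ for $s<d/4$. Finally, Theorem~\ref{th:mmd} covers Bonferroni combinations of kernels chosen in advance, but not jointly calibrated, learned or spectrally regularized variants. Extending the analysis to faster approximations of RJSD and to unknown intrinsic dimension would be natural next steps.

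\appendix

\section{Proofs for General Kernels}

\subsection{Proof of Lemma~\ref{le:matrix}}\label{ap:matrix}

\paragraph{Removing the logarithm.}
For $i\ne j$, let $\rho_{ij}(t)$ be $\rho_t(z_i,z_j)$ computed at $A_{ij}$, and put $g(t)=-\log(1-\rho_{ij}(t)^2)$. By the Sherman-Morrison formula,
\[
g(t)=\log(1+a_t(z_i))-\log(1+a'_t(z_i)),
\]
where $a_t$ is computed at $A_{ij}$ and $a_t'$ at $A_{ij}+\Phi_{z_j}$. Since $tR_t^2\preceq R_t$, each logarithm has derivative in $[-1,0]$ with respect to $\log t$. Hence $g$ is $1$-Lipschitz in $\log t$. It also tends to $0$ at infinity.

If $g$ exceeds $1$ somewhere, let $t_*$ be the last point at which $g=1$. Then
\[
\int(g-1)_+\dd t\le\int_0^{t_*}\log\frac{t_*}t\dd t=t_*,\qquad
\int\min\{g,1\}\dd t\ge\int\Big(1-\Big|\log\frac t{t_*}\Big|\Big)_+\dd t\ge t_*,
\]
because the last integral equals $(e+e^{-1}-2)t_*$. So in all cases $\int g\le2\int\min\{g,1\}$. Since $\min\{g,1\}\le2(1-e^{-g})$,
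\begin{equation}\label{eq:dom}
0\le\bm\Gamma_{ij}\le4\int_0^\infty\rho_{ij}(t)^2\dd t .
\end{equation}
Both norms in the lemma are monotone in the entries of a nonnegative matrix. It therefore suffices to bound the matrix of these integrals.

\paragraph{Operator norm.}
Let $\Theta=(\mK+tI)^{-1}$. The determinant computation in Lemma~\ref{le:pd} and Jacobi's identity for complementary minors give $\rho_{ij}^2=\Theta_{ij}^2/(\Theta_{ii}\Theta_{jj})$. Put
\[
v_i(t)=\frac1{\Theta_{ii}}-t=\frac{t\,\ell_i(t)}{1-\ell_i(t)} .
\]
The Schur complement formula and $\mK_{ii}=1$ give $0\le v_i\le1$. In particular, $\ell_i(t)\le1/(1+t)$. From $\Theta'=-\Theta^2$ we get $v_i'=\sum_{j\ne i}\Theta_{ij}^2/\Theta_{ii}^2$. Hence, for $f\in\mathbb R^n$,
\[
\sum_{i\ne j}|f_if_j|\rho_{ij}^2\le\frac12\sum_{i\ne j}\Theta_{ij}^2\Big(\frac{f_i^2}{\Theta_{ii}^2}+\frac{f_j^2}{\Theta_{jj}^2}\Big)=\sum_if_i^2v_i'.
\]
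Integrating, for any index set $\mathcal I$ and any $u\in(0,\infty]$,
\begin{equation}\label{eq:block}
\Big\|\Big(\bm1\{i\neq j\}\int_0^u\rho_{ij}^2\dd t\Big)_{i,j\in\mathcal I}\Big\|_\op\le\max_{i\in\mathcal I}v_i(u)\le1 .
\end{equation}
With Eqn.~\ref{eq:dom}, this proves $\|\bm\Gamma\|_\op\le4$.

\paragraph{Hilbert-Schmidt norm.}
The function $\ell_i$ is continuous and nonincreasing. Let $t_i=\inf\{t>0:\ell_i(t)\le1/2\}$. Split $\int_0^\infty\rho_{ij}^2\dd t=U_{ij}+W_{ij}$ into its parts below and above $\max\{t_i,t_j\}$.

Fix $i$ with $t_i>0$, and apply Eqn.~\ref{eq:block} with $u=t_i$ and $\mathcal I=\{j:t_j\le t_i\}$. For $j\in\mathcal I$ we have $\ell_j(t_i)\le1/2$, so $v_j(t_i)\le t_i$. Row $i$ of that matrix is $(U_{ij})_{j\in\mathcal I}$, and its Euclidean norm is at most $t_i$. As $\ell_i>1/2$ on $(0,t_i)$,
\[
\sum_{i\ne j}U_{ij}^2\le2\sum_it_i^2\le32\Lambda .
\]

For the second part let $\bm L=\mK(\mK+tI)^{-1}=I-t\Theta$. Then $\rho_{ij}^2=\bm L_{ij}^2/((1-\ell_i)(1-\ell_j))$, so $W_{ij}\le4\int_0^\infty\bm L_{ij}^2\dd t$. Since $0\preceq\bm L\preceq I$, we have $\sum_j\bm L_{ij}^2\le\ell_i$ and $\bm L_{ij}^2\le(\ell_i^2+\ell_j^2)/2$. Therefore
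\[
\sum_{i\ne j}W_{ij}^2\le32\iint_{t'<t}\sum_{i,j}\bm L_{ij}(t')^2\bm L_{ij}(t)^2\dd t'\dd t
\le32\sum_i\int_0^1\!\int_0^\infty t\,\ell_i(ut)\,\ell_i(t)^2\dd t\dd u .
\]
By H\"older's inequality, the inner integral is at most $u^{-2/3}\int_0^\infty t\,\ell_i^3\dd t$. The sum is thus at most $96\Lambda$. \qed

\subsection{Proof of Theorem~\ref{th:power}}\label{ap:power}

We use the orthogonal Hoeffding decomposition of $\Delta_j$ in the $2n$ independent observations \citep{efron}.

\paragraph{Components of order at least two.}
Consider one of the four terms $G$ in Eqn.~\ref{eq:delta}, and let $\E_i$ integrate out its $i$th argument. Its components of order at least two have total squared norm at most $\sum_{i<l}\|(I-\E_i)(I-\E_l)G\|_2^2$. The difference $G-\bm\Gamma_{il}$ is a sum of terms that each omit $z_i$ or $z_l$, so the orthogonal projection $(I-\E_i)(I-\E_l)$ annihilates it. The sum is therefore at most $\E\|\bm\Gamma\|_\HS^2\le CV_n^2$. By the triangle inequality, these components contribute at most $CV_n^2$ to $\Var\Delta_j$.

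\paragraph{Components of order one.}
Take a sample with $r+1$ points from $P$ and $n-1-r$ points from $Q$, and let $f\in L^2(P)$. Apply $\|\bm\Gamma\|_\op\le4$ to the vector that equals $f(z_i)$ at the points from $P$ and zero elsewhere. Taking expectations gives
\[
(r+1)\,r\,\Gamma_r(fP,fP)\le4(r+1)\|f\|_{L^2(P)}^2 .
\]
Let $h_r(x)=\int\Gamma_r(x,y)\dd\nu(y)$. Positive definiteness gives $(\int fh_r\dd P)^2\le\Gamma_r(fP,fP)\,\gamma_r$. Hence $\|h_r\|_{L^2(P)}^2\le4\gamma_r/r$.

Now condition on one point of $\mX'$ being equal to $x$. Only the first and third terms of Eqn.~\ref{eq:delta} involve this point. Replacing the points of $\mY''$ by those of $\mX''$ one at a time shows that the conditional mean of $\Delta_j$ is $\sum_{r=n-j}^{n-1}h_r(x)$ plus a constant. By Cauchy-Schwarz and Eqn.~\ref{eq:EDelta}, the $n-j$ points of $\mX'$ together contribute at most
\[
(n-j)\Big(\sum_{r=n-j}^{n-1}\sqrt{4\gamma_r/r}\Big)^2\le4\,\E\Delta_j\sum_{r=n-j}^{n-1}\frac{n-j}{r\,c_{rj}}
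\]
to the variance. In this range $c_{rj}=\min\{n-r,n-j\}$, so each summand on the right is at most $1/r+1/(n-r)$. The contribution is thus at most $8\log(en)\E\Delta_j$. The symmetries $j\leftrightarrow n-j$ and $P\leftrightarrow Q$ give the same bound for $\mX''$, $\mY'$ and $\mY''$. This proves Eqn.~\ref{eq:var}.

\paragraph{Power.}
By Chebyshev's inequality, $n/4\le j\le3n/4$ with probability at least $1-4/n$. For such $j$, we have $c_{rj}\ge c_{rj'}/2$ for all $r$ and $j'$. Averaging over $j'$ gives $\E\Delta_j\ge nD_n$. A second use of Chebyshev's inequality yields
\[
\E\hat p=\Prob(\Delta_j\le0)\le\frac4n+\frac{32\log(en)}{nD_n}+\frac{CV_n^2}{(nD_n)^2}.
\]
This is at most $\alpha\beta$ when $C_0$ and $n_0$ are large enough. \qed

\subsection{Proof of Theorem~\ref{th:any}}\label{ap:any}

We first bound $V_n$. The function $t\ell_i(t)$ is nondecreasing, so $\int_0^1t\ell_i^3\dd t\le\ell_i(1)$. For $t\ge1$ we have $\ell_i(t)\le\min\{\ell_i(1),1/t\}$, so $\int_1^\infty t\ell_i^3\dd t\le\frac32\ell_i(1)$. Thus $\Lambda\le\frac52\Tr[\Sigma(\Sigma+I)^{-1}]$ with $\Sigma=\sum_i\Phi_{z_i}$. This trace is concave and monotone in $\Sigma$, and $\E\Sigma\preceq n(C_P+C_Q)$. Hence $V_n^2\le\frac52\mathcal N_n$.

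Next, fix $A$ with $\Tr A\le n$. By the spectral theorem, there is a self-adjoint $H$ of rank at most $N$ with $\|H\|_\op\le1$ and $\Tr[H(C_P-C_Q)]=\varepsilon$. Put
\[
t_0=\frac{2\|\nu\|_1}\varepsilon,\qquad A_0=A+t_0I,\qquad\widetilde H=\int_0^1A_0^uHA_0^{1-u}\dd u,\qquad H_t=R_t\widetilde HR_t .
\]
In an eigenbasis of $A_0$, the entry $\widetilde H_{il}$ is $H_{il}$ times the logarithmic mean of the two eigenvalues. Integrating entrywise, and bounding the logarithmic mean by the arithmetic mean, we get
\[
\int_{t_0}^\infty H_t\dd t=H,\qquad
\int_{t_0}^\infty\|R_t^{1/2}\widetilde HR_t^{1/2}\|_\HS^2\dd t=\Tr(\widetilde HH)\le\Tr(A_0H^2)\le n+t_0N .
\]
For $t\ge t_0$ we have $\|R_tA_0^u\|_\op\le t^{u-1}$, and so $\|H_t\|_\op\le1/t$. Also $0\le1-w_t\le1/t$. Therefore
\[
\int_{t_0}^\infty\langle R_t^{1/2}\widetilde HR_t^{1/2},T_t\rangle_\HS\dd t
=\int_{t_0}^\infty\!\!\int w_t\,\langle\phi,H_t\phi\rangle\dd\nu\dd t\ge\varepsilon-\frac{\|\nu\|_1}{t_0}=\frac\varepsilon2 .
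\]
Cauchy-Schwarz and Eqn.~\ref{eq:signal} give $\Gamma_A(\nu,\nu)\ge\varepsilon^2/(4n+4t_0N)$. The result follows from Eqn.~\ref{eq:mean} and Theorem~\ref{th:power}. \qed

\section{Proofs for Smooth Alternatives}

\subsection{Properties of the Mat\'ern Kernels}\label{ap:kernel}

We treat both kernels together by writing $\kappa=(1-\theta)M_{d/4}+\theta M_{1/\log n}$, where $\theta=0$ or $\theta=n^{-1/2}\log n$. Take $n$ large enough that $\theta\le1/2$ and $1/\log n\le d/4$. For $k=m^d$, put
\[
b=k^{-1/2}+\frac\theta{\log n},\qquad\bar b=k^{-1/2}+\theta .
\]
In this subsection and the next, constants may depend on $d$ and $q$.

Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$, and let $\zeta_B$ be its rescaling to a cube $B\in\mathcal B_m$. Call a polynomial \emph{normalized} on $B$ if its supremum norm on $B$ is $1$. A \emph{bump} on $B$ is a function $\zeta_Bp\tilde\pi$, where $p$ and $\tilde\pi$ are normalized polynomials of degrees at most $d-1$ and $q$. By compactness and scaling, there is $c_*=c_*(d,q)\in(0,1]$ such that all such polynomials satisfy
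\begin{equation}\label{eq:cstar}
\int_B\zeta_B^2\,p^2\tilde\pi^2\dd x\ge c_*/k .
\end{equation}
We set $\delta=c_*/24$.

\begin{lemma}\label{le:matern}
(i) For all $m\geq1$ and $B\in\mathcal B_m$, there is an $\cH$-valued polynomial $p_B$ of degree at most $d-1$ with $\sup_B\|\phi-p_B\|_\cH^2\le Ck^{-1/2}+\theta$.

(ii) If $k\le n^2$ and $f_B$ is a bump on $B$ for each $B\in\mathcal B_m$, then $\|\sum_By_Bf_B\|_\cH^2\le Cb^{-1}\sum_By_B^2$ for all real $y_B$.
\end{lemma}

\begin{proof}
(i) Represent the feature of $M_{d/4}$ at $x$ by $\omega\mapsto e^{i\omega\cdot x}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. For $|\omega|\le m$, approximate it by its Taylor polynomial in $x$ of degree $d-1$ at the center of $B$. For $|\omega|>m$, approximate it by zero. The squared error is at most
\[
C\int\min\{1,|\omega|/m\}^{2d}\,|\omega|^{-3d/2}\dd\omega\le Cm^{-d/2}.
\]
Approximating the feature of the second summand of $\kappa$ by zero adds $\theta$. Finally, project the coefficients onto the closed span of the features, which is isometric to $\cH$.

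(ii) Let $f=\sum_By_Bf_B$ with $\sum_By_B^2=1$. The supports are disjoint, so $\|f\|_{L^2}^2\le Cm^{-d}$ and $\|f\|_{H^d}^2\le Cm^d$. For $0<\tau\le d/4$, H\"older's inequality in the Fourier domain gives $\|f\|_{H^{\tau+d/2}}^2\le Cm^{2\tau}$. In this range $c_\tau\ge c\tau$, so the squared norm of $f$ in the RKHS of $M_\tau$ is at most $Cm^{2\tau}/\tau$. Using the first summand of $\kappa$ gives $\|f\|_\cH^2\le Ck^{1/2}$. If $\theta>0$, using the second gives $\|f\|_\cH^2\le C\theta^{-1}\log n$, because $m^{2/\log n}\le e^4$. The smaller of these bounds is at most $C/b$.
\end{proof}

\begin{lemma}\label{le:noise}
For all $z_1,\dots,z_n\in[0,1]^d$, we have $\Lambda\le C\log^2n$. Hence $V_n\le C\log n$.
\end{lemma}

\begin{proof}
The coefficients of the polynomials $p_B$ span a space of dimension at most $Ck$. So, for every integer $N\ge0$, all features lie within squared distance $e_N=C(N+1)^{-1/2}+\theta$ of a subspace of dimension at most $N$.

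Fix $t$. Let $\ell_{(r)}$ be the $r$th largest leverage score, and let $\Sigma_r$ be the sum of $\Phi_{z_i}$ over the $r$ points with the largest scores. The eigenvalues of $\Sigma_r$ beyond the $N$th sum to at most $re_N$. Since $\ell_i(t)=\langle\phi(z_i),(\Sigma_n+tI)^{-1}\phi(z_i)\rangle$ and $\Sigma_r\preceq\Sigma_n$,
\[
r\,\ell_{(r)}\le\Tr[\Sigma_r(\Sigma_r+tI)^{-1}]\le N+re_N/t .
\]
Choosing $N=\lfloor(r/t)^{2/3}\rfloor$ gives $\ell_{(r)}\le C(rt^2)^{-1/3}+\theta/t$. Therefore
\[
\sum_it\,\ell_i(t)^3\le C\Big(\frac{\log n}t+\frac{n\theta^3}{t^2}\Big).
\]
Integrate this over $[n^{-1/2}\log n,\,n]$, and use $\ell_i\le\min\{1,1/t\}$ on the two remaining intervals. Each of the three integrals is at most $C\log^2n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:oracle}}\label{ap:oracle}

Fix $A=\sum_{i=1}^{n-2}\Phi_{z_i}$, and let $N_B$ be the number of points $z_i$ in $B$. We will prove the deterministic bound
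\begin{equation}\label{eq:local}
\Gamma_A(\nu,\nu)\ge c\,\frac{b^2}{\bar b}\sum_{B\text{ regular}}\frac{|\nu|(B)^2}{1+N_B}.
\end{equation}
This implies the theorem. Indeed, $\E N_B\le n(P+Q)(B)$, so Jensen's inequality and Eqn.~\ref{eq:mean} give $nD_n\ge c\,(b^2/\bar b)\chi_m^2$. For $\kappa_\star$ we have $b^2/\bar b=k^{-1/2}$. For $\kappa_n$ we have $b^2/\bar b\ge b/\log n\ge\min\{k,n\}^{-1/2}/\log n$. Theorem~\ref{th:power} and Lemma~\ref{le:noise} then apply.

To prove Eqn.~\ref{eq:local}, define for $g\in\cH$ and $B\in\mathcal B_m$
\[
\|g\|_t^2=\langle g,(A+tI)g\rangle=\sum_ig(z_i)^2+t\|g\|_\cH^2,\qquad u_B(t)=\max_{x\in\overline B}a_t(x).
\]
Note that $a_t(x)=\max\{g(x)^2:\|g\|_t\le1\}$. The function $u_B(t)$ is nonincreasing and $tu_B(t)$ is nondecreasing, so $u_B$ is continuous. Let $t_B$ be the smallest $t\ge b(1+N_B)$ with $u_B(t)\le1$. For $t\ge t_B$, we have $1/2\le w_t\le1$ on $B$.

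\paragraph{One cube.}
Let $B$ be regular with $|\nu|(B)>0$, and let $t\ge t_B$. We claim that there are a bump $f_B$ on $B$ and a function $g_B$ with $\|g_B\|_t\le1$ such that
\begin{equation}\label{eq:cube}
\Big(\int f_B\,g_B\,w_t\dd\nu\Big)^2\ge c\,|\nu|(B)^2\max\Big\{\frac bt,\ \frac b{\bar b}\,u_B(t)\Big\}.
\end{equation}

Let $\pi$ be the polynomial in the definition of regularity, and put $\tilde\pi=\pi/\sup_B|\pi|$. Then $k^{-1}\sup_B|\pi|\ge\int_B|\pi|\ge|\nu|(B)/2$. Let $p$ be a normalized polynomial of degree at most $d-1$, and suppose that a function $\tilde g$ is uniformly within $2\delta$ on $B$ of either $p$ or $\zeta_Bp$. Replace $\tilde g$ by that function, and then replace $\nu$ by $\pi$. The resulting integrand is nonnegative, and Eqn.~\ref{eq:cstar} gives
\begin{equation}\label{eq:positive}
\int\zeta_Bp\tilde\pi\,\tilde g\,w_t\dd\nu\ge\frac{c_*}{2k}\sup_B|\pi|-3\delta|\nu|(B)\ge\frac{c_*}8|\nu|(B).
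\end{equation}
We distinguish two cases, with $C_1\ge1$ a large constant.

Suppose that $u_B(t)\le C_1\bar b/t$. Take $p=1$, $\tilde g=\zeta_B$, $f_B=\zeta_B\tilde\pi$ and $g_B=\zeta_B/\|\zeta_B\|_t$. Lemma~\ref{le:matern}(ii) gives $\|\zeta_B\|_t^2\le N_B+Ct/b\le C't/b$. By Eqn.~\ref{eq:positive}, the left side of Eqn.~\ref{eq:cube} is at least $c|\nu|(B)^2b/t$, which suffices in this case.

Suppose that $u_B(t)>C_1\bar b/t$. Choose $g_B$ with $\|g_B\|_t=1$ and $\sup_Bg_B^2=u_B(t)$, and put $\tilde g=g_B/\sqrt{u_B(t)}$. Since $\|g_B\|_\cH^2\le1/t$, Lemma~\ref{le:matern}(i) shows that $\tilde g$ is within $\sqrt{C/C_1}$ on $B$ of the polynomial $\langle\tilde g,p_B(\cdot)\rangle$. Fix $C_1$ so that this distance is at most $\delta$. As $\sup_B|\tilde g|=1$, the function $\tilde g$ is then within $2\delta$ of a normalized polynomial $p$. With $f_B=\zeta_Bp\tilde\pi$, Eqn.~\ref{eq:positive} gives the lower bound $c|\nu|(B)^2u_B(t)$. This suffices because $b\le\bar b$.

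\paragraph{Summing over cubes.}
Fix $t$, and let $B$ range over the regular cubes with $|\nu|(B)>0$ and $t_B\le t$. By Lemma~\ref{le:matern}(ii) and $N_B\le t/b$, the map
\[
U:(y_B)\mapsto(A+tI)^{1/2}\sum_By_Bf_B
\]
satisfies $\|U\|_\op^2\le Ct/b$. Hence
\[
\frac{Ct}b\|T_t\|_\HS^2\ge\|T_tU\|_\HS^2=\sum_B\big\|T_t(A+tI)^{1/2}f_B\big\|_\cH^2\ge\sum_B\Big(\int f_B\,g_B\,w_t\dd\nu\Big)^2 .
\]
The last step pairs each vector with $(A+tI)^{1/2}g_B$, which has norm at most one. By Eqns.~\ref{eq:signal} and~\ref{eq:cube},
\[
\Gamma_A(\nu,\nu)\ge c\sum_{B\text{ regular}}|\nu|(B)^2\int_{t_B}^\infty\frac bt\max\Big\{\frac bt,\ \frac b{\bar b}\,u_B(t)\Big\}\dd t .
\]
If $t_B=b(1+N_B)$, the integral is at least $b/(1+N_B)$. Otherwise $u_B(t_B)=1$, so $u_B(t)\ge t_B/t$ for $t\geq t_B$, and the integral is at least $b^2/\bar b$. Both bounds imply Eqn.~\ref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

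Let $q=\lfloor s\rfloor$, $m=\lceil\varepsilon_n^{-1/s}\rceil$ and $k=m^d$. For every $s$, the rate $\varepsilon_n$ is the larger of the two powers in its definition. Hence $k\le Cn^{3/2}$ and
\begin{equation}\label{eq:balance}
\frac{(k+n)\sqrt{\min\{k,n\}}}{n^2}\le\frac k{n^{3/2}}+\frac{\sqrt k}n\le C\varepsilon_n^2 .
\end{equation}

\paragraph{Parts (a) and (b).}
A cube that is not regular has $|\nu|(B)\le|\nu-\pi_m|(B)/\delta$. If $\|\nu\|_1\ge2Lm^{-s}/\delta$, the regular cubes therefore carry at least half of $|\nu|$. Cauchy-Schwarz then gives
\[
\chi_m^2(P,Q)\ge\frac{n^2\|\nu\|_1^2}{4(k+2n)} .
\]
Part (a) follows from Eqn.~\ref{eq:balance} and Theorem~\ref{th:oracle}. For part (b), put $\varepsilon=(n^{-1}\log n)^{2s/(4s+d)}$ and use $m=\lceil\varepsilon^{-1/s}\rceil$ instead. Then $k\le Cn$ because $s\ge d/4$, and $\sqrt k\log n\le Cn\varepsilon^2$. The first statement of Theorem~\ref{th:oracle} applies.

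\paragraph{Part (c), upper bound.}
By equivalence of norms on polynomials, there is an integer $m_0=m_0(d,q)$ such that averaging $\pi_m$ over the cubes of $\mathcal B_{m_0m}$ preserves at least half of its $L^1$ norm. Let $\kappa(x,y)$ indicate that $x$ and $y$ lie in the same cube of $\mathcal B_{m_0m}$. If $\|\nu\|_1\ge6L\varepsilon_n$, then
\[
\|C_P-C_Q\|_*=\sum_{B\in\mathcal B_{m_0m}}|\nu(B)|\ge\tfrac12\|\pi_m\|_1-Lm^{-s}\ge\tfrac14\|\nu\|_1 .
\]
Apply Theorem~\ref{th:any} with $N=m_0^dk$, using Eqn.~\ref{eq:balance}. The term $\log n$ is absorbed because $k$ grows polynomially in $n$.

\paragraph{Part (c), lower bound.}
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$, and let $\psi_B$ be its rescaling to $B\in\mathcal B_m$. For $\xi_B\in\{-1,0,1\}$ and a small $\eta>0$, consider
\begin{equation}\label{eq:perturb}
\nu_0=h\sum_B\xi_B\psi_B,\qquad h=\eta\,m^{-s}.
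\end{equation}
At any resolution $m'$, this function is within $C\eta\,(m')^{-s}$ of a piecewise polynomial of degree $q$. To see this, use zero if $m'\le m$, and Taylor polynomials if $m'>m$.

We define a random base measure $\mu$. If $s\ge d/4$, it is Lebesgue measure, and all cubes are called light. If $s<d/4$, then $k/n\to\infty$. In that case each cube is independently heavy with probability $n/k$ and light otherwise, and $\mu$ has density $k/n$ on heavy cubes and $h$ on light cubes. Let $\xi_B$ be independent random signs on the light cubes, and zero on the heavy cubes.

Put $Q=\mu/\mu(\cX)$. Under the null let $P=Q$, and under the alternative let $P=(\mu+\nu_0)/\mu(\cX)$. With probability tending to one, $1/2\le\mu(\cX)\le2$ and at least half of the cubes are light. On this event, for small $\eta$, the alternative lies in $\cP_s(L)$ and has $\|P-Q\|_1\ge c\eta\varepsilon_n$.

Suppose that we observe two Poisson processes, with intensities $4n\mu(\cX)P$ and $4n\mu(\cX)Q$. With probability tending to one each has at least $n$ points, from which the two samples can be drawn. It therefore suffices to bound the total variation distance between the null and alternative laws of these processes. Both laws are products over the cubes.

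On the two copies of one cube, write $\Pi_a$ for the Poisson law with intensity $a$. Recall that $\int\mathrm d\Pi_a\,\mathrm d\Pi_{a'}/\mathrm d\Pi_g=\exp\int(a-g)(a'-g)/g$. A light cube has law $\Pi_l$ under the null, for a constant $l$. Under the alternative it has law $\Pi'=\frac12(\Pi_{l+v}+\Pi_{l-v})$, where $v=4nh\psi_B$ on the first copy and $v=0$ on the second. Since $\int v=0$, every constant $g>0$ satisfies
\[
\int\frac{(\mathrm d\Pi'-\mathrm d\Pi_l)^2}{\mathrm d\Pi_g}=\exp\Big(\int\frac{(l-g)^2}g\Big)\Big[\cosh\Big(\int\frac{v^2}g\Big)-1\Big].
\]

If $s\ge d/4$, take $g=l=4n$. Then $\int v^2/g\le4nh^2/k$, so the $\chi^2$ divergence for one cube is at most $Cn^2h^4/k^2\le C\eta^4/k$.

If $s<d/4$, take $g=4k$, the intensity on a heavy cube. The null law of a cube dominates $(n/k)\Pi_g$, and the two laws differ by $(1-n/k)(\Pi'-\Pi_l)$. Also $\int(l-g)^2/g\le8$ and $\int v^2/g\le4n^2h^2/k^2$. So the $\chi^2$ divergence for one cube is at most $Cn^3h^4/k^3\le C\eta^4/k$.

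In both cases the $\chi^2$ divergence of the products is at most $\exp(C\eta^4)-1$. A level-$\alpha$ test thus has average power at most $\alpha+C\eta^2+o(1)$. For a small constant $\eta$, this is below $1-\beta$. \qed

\subsection{Proof of Theorem~\ref{th:mmd}}\label{ap:mmd}

\paragraph{The alternative.}
Let $P_0$ be the uniform distribution. Translating or rescaling a feature map does not change its MMD test, and a constant feature map never rejects. We may therefore assume that the $i$th feature map $\phi_i$ has $\int\phi_i\dd P_0=0$ and $\max_x\|\phi_i(x)\|=\|\phi_i(x_i)\|=1$ for some $x_i$. Put
\[
P=\frac12P_0+\frac1{2J}\sum_{i=1}^J\delta_{x_i},\qquad Q=P+\nu_0 .
\]
Here $\nu_0$ is as in Eqn.~\ref{eq:perturb}, with $m=\lceil n^{1/(2s+d)}\rceil$, $\eta=\eta_n$ and $\xi_B=\pm1$. For large $n$, the pair lies in $\cP_s(L)$ and has the stated separation. With random signs, $\E\|\int\phi_i\dd\nu_0\|^2\le h^2/k\le\eta_n^2/n$. We can therefore fix signs for which $\|\int\phi_i\dd\nu_0\|^2\le J\eta_n^2/n$ for all $i$.

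Fix $i$. Under $P$, the variance of $\langle\phi_i(x_i),\phi_i(X)\rangle$ is at least
\[
\min_y\Big[\frac{y^2}2+\frac{(1-y)^2}{2J}\Big]\ge v:=\frac1{4J}.
\]
So the covariance of $\phi_i(X)$ has a unit eigenvector $e$ with eigenvalue at least $v$. For a single fixed kernel, this already holds with $P=P_0$ and some constant $v>0$, and we use that $P$ instead.

\paragraph{Coupling with the null.}
Couple each observation from $Q$ with an observation from $P$, so that they differ with probability at most $h$. Let $\hat p_i$ and $\hat p_i^0$ be the MMD permutation $p$-values for the original and the coupled data.

Condition on a permutation that exchanges $j$ points, with $n/4\le j\le3n/4$. Let $W'$ be the sum of the features over $\mX'$ minus their sum over $\mY'$, and define $W''$ likewise. The original and permuted statistics are $n^{-2}\|W'+W''\|^2$ and $n^{-2}\|W'-W''\|^2$. Their order is determined by the sign of $\langle W',W''\rangle$.

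Let $W_0',W_0''$ be the corresponding sums for the coupled data. They are independent and centered, with second moments at most $4n$. Put $r_n^2=4h+J\eta_n^2$. Then $\E\|W'-W_0'\|^2\le nr_n^2$, and likewise for $W''$. Hence
\begin{equation}\label{eq:couple}
\E\big|\langle W',W''\rangle-\langle W_0',W_0''\rangle\big|\le Cnr_n .
\end{equation}

For a fixed vector $y$, the variable $\langle W_0',y\rangle$ is a sum of at least $n/4$ i.i.d.\ terms, each bounded by $2\|y\|$ and of variance at least $v\langle e,y\rangle^2$. The Berry-Esseen theorem gives
\[
\Prob\big(|\langle W_0',y\rangle|\le z\big)\le\frac{C(z+\|y\|)}{\sqrt{vn}\,|\langle e,y\rangle|},
\]
and the same bound holds for $W_0''$. Let $a=r_n^{1/3}+n^{-1/4}$. Taking $y=e$ shows that $|\langle e,W_0''\rangle|>a\sqrt n$ except with probability $Ca/\sqrt v$. On that event, take $y=W_0''$ and $z=a^2n$, and use $\E\|W_0''\|\le2\sqrt n$. We obtain
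\[
\Prob\big(|\langle W_0',W_0''\rangle|\le a^2n\big)\le Ca/\sqrt v .
\]
By Eqn.~\ref{eq:couple} and Markov's inequality, the two inner products have the same sign except with probability $Ca/\sqrt v+Cr_n/a^2$. The remaining values of $j$ have probability at most $4/n$. Therefore $\E|\hat p_i-\hat p_i^0|\le\epsilon$, where $\epsilon=Ca/\sqrt v$.

\paragraph{Conclusion.}
The coupled data satisfy the null, so $\Prob(\hat p_i^0\le u)\le u$ for all $u$. Markov's inequality gives $\Prob(\hat p_i\le\alpha_i)\le\alpha_i+2\sqrt\epsilon$. The probability that some test rejects is thus at most $\alpha+2J\sqrt\epsilon$. Finally,
\[
J^2\epsilon\le CJ^{5/2}\big(h^{1/6}+n^{-1/4}\big)+C(J^8\eta_n)^{1/3}\to0,
\]
because $J=n^{o(1)}$, $h$ is polynomially small in $n$, and $J^8\eta_n\to0$. \qed

\end{document}
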